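# DISCRETE INNOVATIONS, DENSITIES AND STRONG MIXING: A DICHOTOMY FOR MARKOV PROCESSES IN THE PLANE

Claude

*Autonomous unpublished manuscript*

Weak dependence is usually motivated by Markov processes with discrete innovations, for which mixing may fail. We ask when it does fail. Consider a weakly dependent stationary Markov process in $\mathbb R^2$ with a nonatomic marginal law, driven by i.i.d. discrete innovations through maps that are smooth and locally invertible almost everywhere. We prove that either its linearization preserves a measurable field of distributions of directions, or the process has a marginal density and is strongly mixing. The innovation law need not be generic or close to a continuous law.

The main step is a rigidity theorem for arbitrary singular nonatomic measures in the plane. For contractive, irreducible switching autoregressions whose regimes satisfy a cone separation condition, we deduce a necessary and sufficient condition for strong mixing. For a two-lag, base-$N$ version of Rosenblatt's example in this class, the condition is that the entropy of the innovations exceed $\log N$.

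*AMS subject classifications.* Primary 60G10, 60J05; secondary 28A80, 37H15, 62M10.

*Key words and phrases.* Absolute continuity, discrete innovations, entropy, Markov process, stochastic localization, strong mixing, weak dependence.

## 1. Introduction

The autoregression $X_t=(X_{t-1}+\eta_t)/N$, with i.i.d. uniform digits $\eta_t\in\{0,\dots,N-1\}$, forgets its initial value geometrically fast. Yet it is not strongly mixing, because its present value determines its past [23, 2]. Such examples led Doukhan and Louhichi [12] to define weak dependence through covariances of Lipschitz functions. Ango Nze, Bühlmann and Doukhan [3] developed nonparametric regression in that framework, with discretely driven Markov processes and bootstrap processes as motivating cases; see also [13].

Two questions about these processes are left open in [3]. The first is which of them really fail to be mixing. The second is which of them have a marginal density, as the regression theorems there require. Irreducibility arguments answer neither question, since all transition probabilities are atomic.

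We show that, for a two-dimensional state, both questions are governed by one obstruction. The derivative of the recursion acts on lines through the origin. Under mild regularity assumptions, a weakly dependent process with a nonatomic marginal law can fail to be strongly mixing, or fail to have a density, only if this action preserves a field of distributions of lines (Theorem 1). Linear autoregressions always have such a field.

Here is a concrete consequence. Let

$$X_t=\tfrac1{10}\,(K_tX_{t-1}+X_{t-2}+\eta_t),\tag{1.1}$$

where the pairs $(K_t,\eta_t)\in\{3,7\}\times\{0,\dots,9\}$ are i.i.d. with any joint law for which $K_t$ and $X_t$ are not constant. The stationary solution is strongly mixing *if and only if* the entropy of $(K_t,\eta_t)$ exceeds $\log10$. The law of $(X_t,X_{t-1})$ is absolutely continuous above this threshold and singular below it. With uniform digits independent of $K_t$, any amount of switching therefore makes the process mixing.

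The difficult point is to exclude singular stationary laws without any smoothing. We do so by a theorem that involves no dynamics. Every singular nonatomic measure in the plane carries a field of distributions of lines that is respected by all $C^2$ local diffeomorphisms which are nonsingular for that measure (Theorem 2).

Our results are confined to dimension two. They give no rate of mixing and no continuity of the density. A converse to Theorem 1 is proved only for the switching models of Section 3.3.

Section 2 contains definitions and tools, and Section 3 contains examples. The results are stated and compared with earlier work in Section 4. Their proofs are in Section 5.

## 2. Definitions and tools

**2.1. *The processes.*** Let $(\xi_t)_{t\in\mathbb Z}$ be i.i.d. in a countable set, each value having positive probability. Consider

$$Z_t=F_{\xi_t}(Z_{t-1})\in\mathbb R^2,\tag{2.1}$$

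where $(Z_t,\xi_t)$ is stationary and $\xi_t$ is independent of $(Z_s,\xi_s)_{s<t}$. Write $\pi$ for the law of $Z_0$ and $P$ for the transition operator. We assume the following.

(A1) Each $F_x$ is $C^\infty$, with invertible derivative, on an open set of full $\pi$-measure.

(A2) For some $\theta_r\to0$ and all Lipschitz functions $f,g$ bounded by 1,
$$|\mathrm{Cov}(f(Z_0),g(Z_r))|\le \mathrm{Lip}(g)\,\theta_r .$$

Assumption (A1) permits thresholds and folds on $\pi$-null sets. Assumption (A2) is the two-variable case of $(\theta,\mathcal L,\psi_1')$-weak dependence, and holds under the usual contraction conditions ([3], Section 3.2). Since Lipschitz functions are dense, it implies

$$P^rg\to\textstyle\int g\,d\pi\quad\text{in }L^2(\pi),\qquad g\in L^2(\pi).\tag{2.2}$$

In particular, $(Z_t,\xi_t)$ is ergodic.

By the Markov property, the strong mixing coefficient is

$$\alpha_r=\sup_{E,E'}|\mathbb P(Z_0\in E,Z_r\in E')-\pi(E)\pi(E')|.$$

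The coefficient $\beta_r$ of absolute regularity is the total variation distance between the law of $(Z_0,Z_r)$ and $\pi\otimes\pi$.

**2.2. *Direction fields.*** Let $\mathsf P^1$ be the circle of lines through the origin. Put $A_t=DF_{\xi_t}(Z_{t-1})$.

DEFINITION 1. A *direction field* is a Borel family $(\kappa_z)_{z\in\mathbb R^2}$ of probability measures on $\mathsf P^1$. It is *invariant* for (2.1) if $\kappa_{Z_1}=(A_1)_*\kappa_{Z_0}$ almost surely.

**2.3. *Available tools.*** We write $H$ for Shannon entropy, $h$ for differential entropy, $I$ for mutual information and $\mathcal J$ for the trace of the Fisher information for location. The letter $G$ denotes an independent standard Gaussian variable or vector.

*Gaussian smoothing.* Let $X$ be a bounded random vector in $\mathbb R^2$ with law $\mu$. For a positive definite $\Sigma$, set

$$Y=X+\Sigma^{1/2}G,\qquad h^\mu(\Sigma)=h(Y),\qquad M(\Sigma)=\Sigma^{-1/2}\,\mathrm{Cov}(X\mid Y)\,\Sigma^{-1/2}.$$

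The function $h^\mu$ is smooth. For $\Sigma=\mathrm{diag}(e^{x_1},e^{x_2})$, the derivative formulas of [17, 22] read

$$\frac{\partial h^\mu}{\partial x_i}=\frac{1-\mathbb EM_{ii}}2\in\Big[0,\frac12\Big],\qquad \frac{\partial^2h^\mu}{\partial x_1\partial x_2}=-\frac12\,\mathbb EM_{12}^2 .\tag{2.3}$$

*Filtering.* Suppose we observe $\Theta_t=tX+B_t$, $t\ge0$, where $B$ is an independent Brownian motion. The posterior law $\mu_t$ of $X$ is proportional to $e^{x\cdot\Theta_t-t|x|^2/2}\mu(dx)$. Let $a_t$, $C_t$ and $\Xi_t$ be its mean, covariance and tensor of third central moments. Then $W_t=\Theta_t-\int_0^ta_u\,du$ is a Brownian motion in the filtration of the observations, and

$$d\mu_t(E)=\int_E(x-a_t)\,\mu_t(dx)\cdot dW_t,\qquad da_t=C_t\,dW_t,\qquad dC_t=-C_t^2\,dt+\Xi_t\,dW_t.\tag{2.4}$$

These filtering equations are those of Eldan's stochastic localization [14].

*Defect measures* [24, 16]. Let $(g_n^1,\dots,g_n^k)$ tend weakly to zero in $L^2_{\rm loc}(\mathbb R^2)$. Along a subsequence there is a nonnegative Hermitian matrix of measures $\gamma_{ij}$ on $\mathbb R^2\times S^1$ such that

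$$\langle \Psi g_n^i,g_n^j\rangle\to\int\psi\,d\gamma_{ij}\tag{2.5}$$

for every compactly supported classical pseudodifferential operator $\Psi$ of order zero with principal symbol $\psi$. The first marginal of $\gamma_{ii}$ is the vague limit of $|g_n^i|^2dz$.

## 3. Examples

**3.1. *Linear autoregressions.*** Let $Z_t=BZ_{t-1}+\xi_t$ with $B$ invertible. The matrix $B$ preserves some probability measure on the compact space $\mathsf P^1$, and this measure is a constant invariant field.

**3.2. *Models preserving a cone.*** Suppose there are nondegenerate closed arcs $\Gamma'\subset\mathrm{int}\,\Gamma$, with $\Gamma\ne\mathsf P^1$, such that

$$A_t\Gamma\subset\Gamma'\quad\text{almost surely}.\tag{3.1}$$

Then the $A_t$ contract the Hilbert metric of $\Gamma$ uniformly. Their inverses do the same on the closure $\Gamma''$ of $\mathsf P^1\setminus\Gamma'$. Hence

$$\{L_t\}=\bigcap_{k}A_t\cdots A_{t-k}\Gamma,\qquad \{R_t\}=\bigcap_k(A_{t+k}\cdots A_{t+1})^{-1}\Gamma''$$

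define lines $L_t\in\Gamma'$ and $R_t\notin\Gamma'$. They satisfy $L_t=A_tL_{t-1}$ and $R_t=A_tR_{t-1}$. Below, "is a function of" always means almost surely.

PROPOSITION 1. *Under* (A1), (A2) *and* (3.1), *an invariant direction field exists if and only if $L_0$ or $R_0$ is a function of $Z_0$.*

PROOF. If one of these lines is a function of $Z_0$, the point mass at that line is an invariant field.

Conversely, let $\kappa$ be invariant. The mass $c=\kappa_{Z_t}\{R_t\}$ does not depend on $t$, so it is constant by ergodicity. The forward images of any line other than $R_0$ enter $\Gamma$ and then approach $L_t$. Thus the Wasserstein distance between $\kappa_{Z_t}-c\delta_{R_t}$ and $(1-c)\delta_{L_t}$ tends to zero. By stationarity it is zero, so

$$\kappa_{Z_0}=c\,\delta_{R_0}+(1-c)\,\delta_{L_0}.$$

The arc $\Gamma'$ distinguishes the two atoms, and at least one has positive mass. $\square$

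Consider a two-lag model $X_t=m(X_{t-1},X_{t-2},\xi_t)$, with $Z_t=(X_t,X_{t-1})$. Let $a_t$ and $b_t$ be the partial derivatives of $m$ in the two lags. In the slope coordinate, $A_t$ acts by $w\mapsto a_t+b_t/w$. If both derivatives lie in a compact subset of $(0,\infty)$, then (3.1) holds and $L_0$ has slope

$$a_0+\cfrac{b_0}{a_{-1}+\cfrac{b_{-1}}{a_{-2}+\cdots}}\;.\tag{3.2}$$

This covers such increasing nonlinear AR(2) models. It also covers squared ARCH(2) processes with positive coefficients and finitely many nonzero innovation values.

**3.3. *Switching autoregressions.*** Let

$$Z_t=B_{J_t}Z_{t-1}+\varepsilon_t .\tag{3.3}$$

Here $\xi_t=(J_t,\varepsilon_t)$ is discrete, $\mathbb E|\varepsilon_t|<\infty$, and the regime $J_t$ takes each of the values $1,\dots,n$, where $n\ge2$. The two components of $\xi_t$ may be dependent. We use the following conditions.

(S1) The $B_j$ are invertible strict contractions for a common norm, and $Z_0$ is not constant.

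(S2) The $B_j$ satisfy (3.1) and have no common eigenvector, and $J_0$ is a function of $L_0$.

The last requirement holds if the arcs $B_j\Gamma$ are disjoint.

*Switching AR(2) model.* Let $(J_t,e_t)$ take finitely many values, and let

$$X_t=a_{J_t}X_{t-1}+bX_{t-2}+e_t,\qquad a_1,b>0,\quad a_{j+1}-a_j\ge b/a_1,\quad a_n+b<1.\tag{3.4}$$

If $X_0$ is not constant, (S1) holds with the norm $\max(|z_1|,(a_n+b)^{1/2}|z_2|)$. Condition (S2) also holds. Indeed, the maps $w\mapsto a_j+b/w$ have no common fixed point, and (3.2) lies in $(a_{J_0},a_{J_0}+b/a_1)$. These intervals are disjoint for different regimes.

*Digit model.* The special case

$$X_t=(k_{J_t}X_{t-1}+X_{t-2}+\eta_t)/N,\qquad \eta_t\in\{0,\dots,N-1\},\tag{3.5}$$

has positive integers $k_j$ with $k_1(k_{j+1}-k_j)\ge N$ and $k_n+1<N$. It includes (1.1).

## 4. Mixing and absolute continuity

**4.1. *The dichotomy.***

THEOREM 1. *Assume* (A1) *and* (A2). *Then $\pi$ is purely atomic, singular continuous or absolutely continuous.*

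(i) *If $\pi$ is atomic, then $\beta_r\to0$. Otherwise $\beta_r=1$ for all $r$.*

(ii) *If $\pi$ is nonatomic and there is no invariant direction field, then $\pi$ is absolutely continuous and $\alpha_r\to0$.*

Under (3.1), a process with nonatomic $\pi$ therefore has a density and is strongly mixing unless its current state determines $L_0$ or $R_0$.

**4.2. *Singular measures.*** The density in Theorem 1 comes from the following result.

THEOREM 2. *Let $\pi$ be a nonatomic probability measure on $\mathbb R^2$ that is singular with respect to Lebesgue measure. There is a direction field $\kappa$ with the following property. If $F$ is a $C^2$ local diffeomorphism on an open set containing a Borel set $E$, and $F_*(\pi|_E)\ll\pi$, then*

$$\kappa_{F(z)}=DF(z)_*\kappa_z\qquad\text{for }\pi\text{-almost every }z\in E.\tag{4.1}$$

No assumption is made on the dimension of $\pi$, which may be 0 or 2.

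**4.3. *Necessary and sufficient conditions.*** Write $\mathbf J_t=(J_t,J_{t-1},\dots)$ for the history of the regimes.

THEOREM 3. *Consider* (3.3) *under* (S1) *and* (S2).

(i) *If $\mathbf J_0$ is a function of $Z_0$, then $\alpha_r=1/4$ for all $r$.*

(ii) *Otherwise the process is strongly mixing and $\pi$ is absolutely continuous.*

In this class, any uncertainty about past regimes produces mixing, and mixing implies a density.

THEOREM 4. *In the digit model* (3.5), *suppose that $X_0$ is not constant. Then $(X_t)$ is strongly mixing if and only if*

$$H(J_0,\eta_0)>\log N .$$

*The law of $(X_0,X_{-1})$ is absolutely continuous in that case, and singular if $H(J_0,\eta_0)<\log N$.*

For nonarithmetic coefficients there is an explicit sufficient condition. If $e_0$ has law $\nu$, put $\iota(\nu)=\inf_{\tau>0}\tau^2\mathcal J(e_0+\tau G)$.

PROPOSITION 2. *In model* (3.4), *suppose that $J_0$ and $e_0$ are independent and that $X_0$ is not constant. If $H(J_0)>9\,\iota(\nu)/b^2$, then alternative* (ii) *of Theorem* 3 *holds. Moreover, $\iota(\nu_k)\to0$ whenever $\nu_k$ converges weakly to an absolutely continuous law.*

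The last assertion applies to consistent empirical distributions of residuals, as used by the unsmoothed bootstrap.

**4.4. *Comparison with earlier work.*** The closest antecedent of Theorem 2 known to us is due to Hochman and Rapaport [18]. For nonconformal, totally irreducible self-affine measures of dimension less than 2, they show that the point determines the direction $L_0$. Theorem 2 requires no self-affinity and allows nonlinear maps. It also covers singular measures of full dimension, which is what yields a density. Theorem 2 resembles the tangent fields of planar null sets in [1], but those impose no restriction on purely unrectifiable sets.

Absolute continuity for contracting systems has been obtained for almost every translation by transversality [20]. For similarities in dimension at least three with ratios close to 1, it follows from a spectral gap for the rotations [21]. Theorem 4 treats every innovation law in its class and reaches the exact entropy threshold.

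Rigidity of stationary measures for homogeneous actions and for surface diffeomorphisms is established in [5, 6, 9]. Recent results on absolute continuity and spectral gaps include [4, 7, 8, 11]. They rely on expansion or hyperbolicity assumptions, which contractive time series do not satisfy.

As a check, Theorem 2 recovers a known case of [5, 6]. Suppose a subgroup of $SL_2(\mathbb Z)$ preserves no probability on $\mathsf P^1$. Then it preserves no singular nonatomic probability on the torus, since integrating $\kappa_z$ would produce an invariant probability on $\mathsf P^1$.

Several ideas in the proofs are borrowed. Invariant measures on projective space as the basic obstruction go back to Furstenberg [15]. Their extraction from almost invariant functions is familiar from property (T) [10]. Averaging entropy over scales is standard in fractal geometry [19]. Lemma 1 is in the spirit of the Kac–Bernstein characterization of the normal law.

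## 5. Proofs

The letters $c$ and $C$ denote positive constants whose values may change.

**5.1. *Singular measures have anisotropic posteriors.*** Let $\mathbb H$ be the set of positive definite $2\times2$ matrices of determinant 1. Let $r(\Sigma)$ be half the difference between the eigenvalues of $M(\Sigma)$, so that

$$r^2=M_{12}^2+\tfrac14(M_{11}-M_{22})^2 .$$

For a probability measure $\mu$ with bounded support and $\sigma\in\mathbb H$, define

$$\mathcal E_T^\mu(\sigma)=\int_0^T\mathbb E\,r^2(e^{-s}\sigma)\,ds .$$

LEMMA 1. *If $\mu$ is singular and nonatomic, then $\mathcal E_\infty^\mu(\sigma)=\infty$ for every $\sigma\in\mathbb H$.*

PROOF. Replacing $X$ by $\sigma^{-1/2}X$, we may take $\sigma=\mathrm{Id}$. Suppose that $\mathcal E^\mu_\infty(\mathrm{Id})<\infty$.

Use (2.4) with $t=e^s$, $s\ge0$. The sufficient statistic $Y=\Theta_t/t$ is $X$ plus Gaussian noise of covariance $e^{-s}\mathrm{Id}$. Let $p_s$ be its density, and put

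$$M=tC_t,\qquad v=\sqrt t\,(a_t-Y),\qquad f=\log p_s(Y).$$

We have $\nabla\log p_s(Y)=t(a_t-Y)$. The heat equation and Itô's formula give, for a Brownian motion $\widetilde W$ in the time $s$,

$$\begin{aligned}
dM&=(M-M^2)\,ds+t^{3/2}\Xi_t\,d\widetilde W,\\
dv&=-\tfrac12v\,ds+(M-\mathrm{Id})\,d\widetilde W,\\
df&=\tfrac12|v|^2ds+v\cdot d\widetilde W .
\end{aligned}\tag{5.1}$$

Set $m=\frac12\mathrm{tr}\,M$ and $q=(\frac12(M_{11}-M_{22}),M_{12})$. Then $|q|=r\le m$ and $\mathbb Em\le1$, and

$$dm=(m-m^2-r^2)\,ds+u\cdot d\widetilde W,\qquad dq=(1-2m)\,q\,ds+V\,d\widetilde W$$

for a vector $u$ and a matrix $V$. Since $\Xi_t$ is symmetric in its three indices, $u_1=V_{11}+V_{22}$ and $u_2=V_{21}-V_{12}$. Hence, with the Frobenius norm,

$$|u|^2\le2|V|^2.\tag{5.2}$$

As $X$ is bounded, $m,q,u,V$ are bounded on finite time intervals.

*Step 1: $m$ converges to 0 or 1.* Apply Itô's formula to $(1+|q|^2)^{1/2}$, whose expectation is at most 2. This function is convex, and its Hessian is bounded below by a positive multiple of the identity for $|q|\le3$. Therefore, for each $\epsilon>0$,

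$$\begin{aligned}
\mathcal V_T:=\mathbb E\int_0^T|V|^2\mathbb 1_{\{m\le3\}}ds&\le C+C\,\mathbb E\int_0^T\frac{mr^2}{\sqrt{1+r^2}}\,ds\\
&\le C_\epsilon+C\epsilon\,\mathbb E\int_0^Tm^2\mathbb 1_{\{m>3\}}ds .
\end{aligned}\tag{5.3}$$

In the last line we used $mr\le\epsilon m^2+r^2/\epsilon$ and the finiteness of $\mathcal E_\infty^\mu(\mathrm{Id})$.

Choose a convex $C^2$ function $\psi$ that equals $(m-1)^2$ on $[0,2]$ and is affine on $[3,\infty)$. Put $g(m)=m(m-1)\psi'(m)$. Then $g\ge0$, and $g(m)\ge m^2$ for $m>3$. Moreover,

$$d\psi(m)=\big(-g(m)-\psi'(m)r^2+\tfrac12\psi''(m)|u|^2\big)ds+\psi'(m)\,u\cdot d\widetilde W .\tag{5.4}$$

Taking expectations and using (5.2), we get $\mathbb E\int_0^Tg(m)\,ds\le C+C\mathcal V_T$. With $\epsilon$ small in (5.3), it follows that

$$\mathcal V_\infty<\infty,\qquad \mathbb E\int_0^\infty g(m)\,ds<\infty .\tag{5.5}$$

Thus the drift in (5.4) has integrable total variation. The martingale part is then bounded in $L^1$, so $\psi(m)$ converges almost surely. Since $m$ is continuous and the level sets of $\psi$ have at most two points, $m$ converges too. By (5.5), its limit is a zero of $g$, namely 0 or 1.

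*Step 2: the limit is not 0.* On $\{m\to0\}$, (5.5) gives $\int m\,ds<\infty$. This means $\int_0^\infty\mathrm{tr}\,C_t\,dt<\infty$.

Partition the plane into $k$ sets $E_i$ of equal $\mu$-mass, which is possible because $\mu$ has no atoms. Let $H_t$ be the entropy of $(\mu_t(E_i))_{i\le k}$. Then $H_0=\log k$. Also $H_\infty=0$, because $\Theta_t/t\to X$. By (2.4) and the Cauchy–Schwarz inequality, the drift of $H_t$ is

$$-\frac12\sum_i\frac{\big|\int_{E_i}(x-a_t)\mu_t(dx)\big|^2}{\mu_t(E_i)}\ \ge\ -\frac12\,\mathrm{tr}\,C_t .$$

Let $\tau$ be the first time at which $\int_0^t\mathrm{tr}\,C_{t'}\,dt'$ reaches $R$. Optional stopping yields

$$\log k-R/2\le\mathbb EH_\tau\le\mathbb P(\tau<\infty)\log k .$$

Letting $k\to\infty$ shows that $\tau<\infty$ almost surely, for every $R$. Hence $\mathbb P(m\to0)=0$.

*Step 3: the limit is not 1.* On $\{m\to1\}$, (5.5) gives

$$\int|M-\mathrm{Id}|^2ds=2\int\big((m-1)^2+r^2\big)ds<\infty .$$

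The drift of $|v|^2$ is $-|v|^2+|M-\mathrm{Id}|^2$. Stop when $\int|M-\mathrm{Id}|^2ds$ reaches $R$. Up to that time, $\int|v|^2ds$ has expectation at most $\mathbb E|v_0|^2+R$. Thus $\int|v|^2ds<\infty$ almost surely on $\{m\to1\}$. By (5.1), $f$ has a finite limit on that event.

But $\mu$ is singular, so $p_s\to0$ Lebesgue almost everywhere. The laws of $Y$ are tight. Hence $\int p_s\mathbb 1_{\{p_s\le R\}}\to0$ for each $R$, that is, $f\to\infty$ in probability. So $\mathbb P(m\to1)=0$, which contradicts Steps 1 and 2. $\square$

**5.2. *Convexity of the entropy summed over scales.*** We regard $\mathbb H$ as the hyperbolic plane. Its unit speed geodesics are $t\mapsto g\,\mathrm{diag}(e^t,e^{-t})\,g^\top$, with $\det g=1$. The distance $\rho=\rho(\sigma,\sigma')$ is the least number such that $e^{-\rho}\sigma\le\sigma'\le e^{\rho}\sigma$. Invertible matrices act isometrically by

$$A\cdot\sigma=A\sigma A^\top/|\det A| .$$

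Put $U_T^\mu(\sigma)=\int_0^Th^\mu(e^{-s}\sigma)\,ds$, and let $\Delta$ be the hyperbolic Laplacian.

LEMMA 2. *For every probability measure $\mu$ with bounded support and every $T$, the second derivative of $U_T^\mu$ along unit speed geodesics is at least $-1$. Moreover, $|\Delta U_T^\mu-2\mathcal E_T^\mu|\le2$.*

PROOF. After a linear change of coordinates, the geodesic is $\mathrm{diag}(e^t,e^{-t})$. Take $(x_1,x_2)=(t-s,-t-s)$ in (2.3). This gives

$$\partial_t^2h^\mu=\partial_s^2h^\mu+2\,\mathbb EM_{12}^2,\qquad -1\le\partial_sh^\mu\le0,\qquad|\partial_th^\mu|\le\tfrac12 .\tag{5.6}$$

Integrating in $s$, we see that $\partial_t^2U^\mu_T$ differs from $2\int_0^T\mathbb EM_{12}^2\,ds$ by at most 1. This proves the first assertion.

The orthogonal geodesic through the identity is obtained by rotating the coordinates by $45^\circ$. Up to sign, this replaces $M_{12}$ by $(M_{11}-M_{22})/2$. Adding the two second derivatives proves the second assertion. $\square$

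We next localize these quantities. For a nonzero finite measure $\mu$, let $p^\mu_\Sigma$ be the density of $\mu*\mathcal N(0,\Sigma)$. Define

$$\ell^\mu(z,\Sigma)=-\mathbb E\log p_\Sigma^\mu(z+\Sigma^{1/2}G),$$

$$w_T^\mu(z;\sigma,\sigma')=\int_0^T\big[\ell^\mu(z,e^{-s}\sigma)-\ell^\mu(z,e^{-s}\sigma')\big]ds .$$

Multiplying $\mu$ by a constant does not change $w_T^\mu$. For finite measures with bounded support, we extend $h^\mu$, and hence $U_T^\mu$, by

$$h^\mu(\Sigma)=-\int p^\mu_\Sigma\log p^\mu_\Sigma=\int\ell^\mu(z,\Sigma)\,\mu(dz).$$

LEMMA 3. *Let $0\ne\mu\le\pi$, where $\pi$ has mass at most* 1 *and $\mu$ has bounded support. With $\rho=\rho(\sigma,\sigma')$, we have, for all $T$ and $s$,*

$$\Big|\int w_T^\pi(z;\sigma,\sigma')\,\mu(dz)-U_T^\mu(\sigma)+U_T^\mu(\sigma')\Big|\le\rho,\tag{5.7}$$

$$\int|w_T^\pi-w_T^\mu|(z;\sigma,\sigma')\,\mu(dz)\le4\rho,\tag{5.8}$$

$$\int|\ell^\mu(z,e^{-s}\sigma)-\ell^\mu(z,e^{-s}\sigma')|\,\mu(dz)\le2+\rho.\tag{5.9}$$

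PROOF. With $\phi(x)=-x\log x$, put

$$D(\Sigma)=h^\mu(\Sigma)-\int\ell^\pi(z,\Sigma)\,\mu(dz)=\int p^\pi_\Sigma\,\phi(p^\mu_\Sigma/p^\pi_\Sigma).$$

Then $0\le D\le1$. By Jensen's inequality, $D$ increases under further convolution, so it is nondecreasing in $\Sigma$. Consequently,

$$\int_0^T[D(e^{-s}\sigma)-D(e^{-s}\sigma')]\,ds\le\int_0^T[D(e^{-s}\sigma)-D(e^{-s-\rho}\sigma)]\,ds\le\rho .$$

Exchanging $\sigma$ and $\sigma'$ gives (5.7).

Apply (5.7) to the pairs $\mu|_E\le\pi$ and $\mu|_E\le\mu$. It gives $|\int_E(w_T^\pi-w_T^\mu)\,d\mu|\le2\rho$ for every Borel set $E$, which implies (5.8).

Finally, use $0\le D\le1$ for the pair $\mu|_E\le\mu$, together with the last bound in (5.6). The integral over $E$ of the difference in (5.9) is then at most $1+\rho/2$ in absolute value. This proves (5.9). $\square$

These bounds are uniform in the measure. We may therefore apply them to sets that depend on $T$.

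LEMMA 4. *Let $\pi$ be a singular nonatomic probability measure. If $\sigma_0$ is interior to the geodesic triangle with vertices $\sigma_1,\sigma_2,\sigma_3$, then*

$$\max_{1\le i\le3}w_T^\pi(z;\sigma_i,\sigma_0)\to+\infty\qquad\text{in }\pi\text{-probability as }T\to\infty .$$

PROOF. Otherwise there are $T_k\to\infty$ and sets $E_k$ in a fixed ball, with $\pi(E_k)\ge c$, on which this maximum is at most $C$. Put

$$\mu_k=\pi(\cdot\mid E_k),\qquad u_k=U^{\mu_k}_{T_k}-U^{\mu_k}_{T_k}(\sigma_0).$$

By (5.7), $u_k(\sigma_i)\le C$ for $i=1,2,3$.

By Lemma 2, on a geodesic segment of length $l$ the function $u_k$ exceeds the interpolation of its endpoint values by at most $l^2/8$. Hence $u_k\le C$ on the sides of the triangle, and then on the whole triangle. Now use segments with midpoint $\sigma_0$. Since $u_k(\sigma_0)=0$, we also get $u_k\ge-C$ on a fixed ball around $\sigma_0$.

Let $\chi\ge0$ be a nonzero smooth function with compact support in that ball. By Lemma 2,

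$$2\int_{\mathbb H}\chi\,\mathcal E^{\mu_k}_{T_k}\le\int_{\mathbb H}u_k\,\Delta\chi+2\int_{\mathbb H}\chi\le C .$$

Along a subsequence, $\mu_k$ converges weakly to a probability measure $\mu\le\pi/c$. It is singular, nonatomic and has bounded support. For fixed $\Sigma$, the densities of $Y$ and the conditional covariances given $Y=y$ converge for each $y$. Fatou's lemma gives $\int\chi\,\mathcal E^\mu_\infty<\infty$, contrary to Lemma 1. $\square$

**5.3. *Construction of the direction field.***

LEMMA 5. *Let $F$ be a $C^2$ diffeomorphism on a neighborhood of a closed ball carrying the probability measure $\mu$. Let $Z\sim\mu$ and $A=DF(Z)$. For fixed $\sigma,\sigma'$, the variables*

$$w_T^{F_*\mu}(F(Z);A\cdot\sigma,A\cdot\sigma')-w_T^\mu(Z;\sigma,\sigma'),\qquad T>0,$$

*are tight.*

PROOF. For $\mu$-almost every $z$, the disc of radius $\delta$ about $z$ has mass at least $c(z)\delta^2$ for all small $\delta$. Fix such a point. Write $F$ as its affine tangent map at $z$ composed with a map $\Phi$. On the ball,

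$$|\Phi(x)-x|\le C|x-z|^2,\qquad|\Phi(x)-z|\ge c|x-z| .$$

We claim that, as $\delta\to0$,

$$\ell^{\Phi_*\mu}(z,\delta^2\sigma)-\ell^\mu(z,\delta^2\sigma)=O(\delta R^3),\qquad R=\log(1/\delta).\tag{5.10}$$

At $y=z+\delta u$, both smoothed densities lie between $ce^{-C|u|^2}$ and $C\delta^{-2}$. The region $|u|>R$ therefore contributes $o(\delta)$ to (5.10).

For $|u|\le R$, split the integrals defining the densities at $|x-z|=\Lambda\delta R$. On the inner part, the two Gaussian exponents differ by $O(\delta R^3)$. For a large constant $\Lambda$, the outer parts are at most $C\delta^{-2}e^{-c\Lambda^2R^2}$. This is $o(\delta)$ times the lower bound on the densities. So (5.10) holds.

Let $d=\log|\det DF(z)|$. An affine change of variables gives

$$\ell^{F_*\mu}\big(F(z),e^{-s}DF(z)\cdot\sigma\big)=\ell^{\Phi_*\mu}(z,e^{-s-d}\sigma)+d .$$

The error in (5.10) is integrable in $s=\log\delta^{-2}$. Thus, up to an almost surely bounded term, the difference in the lemma comes from replacing $[0,T]$ by $[d,T+d]$ in the definition of $w_T^\mu$. Since $d$ is bounded on the ball, this change is bounded in $L^1(\mu)$ by (5.9). $\square$

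PROOF OF THEOREM 2. The map $\sigma\mapsto\sigma/\mathrm{tr}\,\sigma$ identifies $\mathbb H$ with the interior of the closed disc $\mathbb D$ of nonnegative definite matrices of trace 1. Geodesics become chords. The action of invertible matrices extends to $\mathbb D$ and preserves convexity.

For $\tau\in\mathbb D$, let $\omega_\tau$ be the law of the line spanned by an $\mathcal N(0,\tau)$ vector. Then $\omega_{A\cdot\tau}=A_*\omega_\tau$.

*Step 1: a limiting order.* Let $Z\sim\pi$. Independently, let $\sigma_1,\sigma_2,\dots$ be i.i.d. with a law $\lambda$ having a positive density on $\mathbb H$. By compactness, there is a sequence $T_k\to\infty$ along which

$$\Big(Z,\ (\sigma_i)_i,\ \big(w^\pi_{T_k}(Z;\sigma_i,\sigma_j)\big)_{i,j}\Big)$$

converges in law to some $(Z,(\sigma_i),(w_{ij}))$, with $w_{ij}\in[-\infty,\infty]$.

The law of $Z$ does not vary with $k$. Hence the convergence persists when $\pi$ is reweighted, as the law of $Z$, by any density. To see this, approximate the density in $L^1(\pi)$ by bounded continuous functions. The limiting conditional law given $Z$ is unchanged.

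Write $i\preceq j$ if $w_{ij}<+\infty$. The arrays before the limit have the form $(x_i-x_j)$, so $\preceq$ is a total preorder. Almost surely:

(a) The points $\sigma_i$ are dense, and no three are collinear.

(b) A sample point interior to a triangle of sample points lies strictly below one of its vertices in the preorder.

(c) For every $i$, there are infinitely many $j\preceq i$.

Property (b) follows from Lemma 4 and Fubini's theorem. For (c), note that among $k$ indices, at most $l$ can have $l$ or fewer indices weakly below them. By exchangeability, a given index has this property with probability at most $l/k$. Now let $k\to\infty$.

*Step 2: a random segment.* Let $C_i$ be the closed convex hull in $\mathbb D$ of $\{\sigma_j:j\preceq i\}$. These compact sets are nested. By (a) and (c), they have nonempty interiors. Carathéodory's theorem, (a) and (b) give

$$\sigma_j\in\mathrm{int}\,C_i\quad\Longrightarrow\quad j\preceq i .\tag{5.11}$$

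Let $K=\bigcap_iC_i$, a nonempty compact convex set. By (5.11), all sample points in its interior are equivalent in the preorder. In view of (a) and (b), the interior must be empty. So $K$ is a segment $[\tau,\tau']$, possibly a single point. Define

$$\omega(K)=\tfrac12(\omega_\tau+\omega_{\tau'}),\qquad\kappa_Z=\mathbb E[\omega(K)\mid Z].$$

Any dense subfamily of the sample yields the same $K$. Indeed, $C_i$ is the closure of its interior. By (5.11), it is therefore the closed convex hull of those points of the subfamily that are weakly below $i$. In particular, such points exist for every $i$, so the intersection is unchanged.

*Step 3: equivariance.* Split $E$ into countably many pieces. We may then assume that $\pi(E)>0$, that $E$ lies in a ball as in Lemma 5, and that $F_*\mu\le C\pi$, where $\mu=\pi(\cdot\mid E)$.

Let $Z\sim\mu$, $Z'=F(Z)$ and $A=DF(Z)$. Take two independent $\lambda$-samples $(\sigma_i)$ and $(\sigma_i')$, independent of $Z$. Form the array of values of $w_T^\pi$ at $Z$ for the merged sample

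$$(\sigma_i)\cup(A^{-1}\cdot\sigma_i'),$$

and the corresponding array at $Z'$ for its image

$$(A\cdot\sigma_i)\cup(\sigma_i').$$

In each case, the joint law of the base point and any $l$ sample points is absolutely continuous with respect to $\pi\otimes\lambda^l$. Tightness and convergence in probability survive both integration over parameters and absolutely continuous changes of law.

Apply (5.8) at $Z$, then Lemma 5, then (5.8) at $Z'$. It follows that the differences between corresponding entries of the two arrays are tight in $T$.

Pass to a further subsequence of $(T_k)$ along which all these variables converge jointly in law. The two limiting preorders coincide. Properties (a) and (b) hold for the merged samples, and (c) follows from exchangeability within each sample. The resulting segments therefore satisfy $K'=A\cdot K$. Hence

$$\omega(K')=A_*\omega(K).$$

By Step 2, $K$ can be computed from $(\sigma_i)$ alone, and $K'$ from $(\sigma_i')$ alone. By Step 1,

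$$\mathbb E[\omega(K)\mid Z]=\kappa_Z,\qquad \mathbb E[\omega(K')\mid Z']=\kappa_{Z'}.$$

Since $Z$ and $Z'$ generate the same $\sigma$-field, (4.1) follows. $\square$

**5.4. *The dichotomy.***

PROOF OF THEOREM 1. By (A1), each $F_x$ maps the atomic, singular continuous and absolutely continuous parts of $\pi$ to measures of the same respective types. Each part is therefore stationary. By (2.2), only one is nonzero.

If $\pi$ is atomic, (2.2) gives $P^r(z,\{y\})\to\pi\{y\}$ for all atoms $z,y$. Scheffé's lemma then gives $\beta_r\to0$. Otherwise, each $P^r(z,\cdot)$ is carried by a countable $\pi$-null set, so $\beta_r=1$. This proves (i).

For (ii), stationarity gives $(F_x)_*\pi\le\pi/\mathbb P(\xi_0=x)$. If $\pi$ were singular continuous, Theorem 2 would supply an invariant field. Thus $\pi$ has a density. Let $S$ be the set where it is positive.

Let $Q$ be the adjoint of $P$ in $L^2(\pi)$, so that $Qf(Z_1)=\mathbb E[f(Z_0)\mid Z_1]$. Put

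$$d_r=\sup\Big\{\|Q^rf\|_{L^2(\pi)}:|f|\le1,\ \int f\,d\pi=0\Big\}.$$

Then $\alpha_r\le d_r$, and $d_r$ decreases to a limit $d$. Assuming $d>0$, we construct an invariant field.

Choose admissible $f_n$ with $\|Q^{2n}f_n\|\ge d-1/n$. For $j\ge0$, put $g_n^j=Q^{n+j}f_n$ on $S$, and $g_n^j=0$ elsewhere. For fixed $j$ we have $\|g_n^j\|\to d$. Therefore

$$\mathbb E\big|g_n^j(Z_0)-g_n^{j+1}(Z_1)\big|^2=\|g_n^j\|^2-\|g_n^{j+1}\|^2\to0 .\tag{5.12}$$

By (2.2), $g_n^j\to0$ weakly in $L^2(\pi)$. Since $|g_n^j|\le1$, it also tends weakly to zero in $L^2_{\rm loc}(\mathbb R^2)$.

Pass to a subsequence along which each $(g_n^j)_n$ has a defect measure. Replace each frequency direction by the line orthogonal to it. The defect measure then has the form $dz\,\kappa_z^j$, where $\kappa_z^j$ is a measure on $\mathsf P^1$. Its mass is the weak-star limit of $|g_n^j|^2$. So this mass is at most 1, and

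$$\mathbb E\,\kappa^j_{Z_0}(\mathsf P^1)=d^2.\tag{5.13}$$

We use two consequences of (2.5).

First, principal symbols transform as functions on the cotangent bundle. Also $(A^\top\eta)^\perp=A^{-1}(\eta^\perp)$. Thus, on an open set where $F_x$ is a smooth diffeomorphism, the sequence $g_n^{j+1}\circ F_x$ has the field $(DF_x(z)^{-1})_*\kappa^{j+1}_{F_x(z)}$.

Second, suppose that the difference of two uniformly bounded, weakly null sequences tends to zero locally in measure on a Borel set. The defect measure of the difference then vanishes over that set. By nonnegativity of the matrix $(\gamma_{ij})$, so do its cross terms with both sequences. The two fields therefore agree almost everywhere on the set.

With (5.12), these two facts give

$$\kappa^{j+1}_{Z_1}=(A_1)_*\kappa^j_{Z_0}\quad\text{almost surely}.\tag{5.14}$$

Take a weak limit point $\pi(dz)\kappa_z$ of $k^{-1}\sum_{j<k}\pi(dz)\kappa_z^j$. The first marginals are bounded by $\pi$. By Lusin's theorem, convergence therefore extends to bounded test functions that are measurable in $z$ and continuous in the line. Averaging (5.14) gives $\kappa_{Z_1}=(A_1)_*\kappa_{Z_0}$.

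By ergodicity and (5.13), $\kappa_z$ has constant mass $d^2$. Hence $\kappa/d^2$ is an invariant direction field. This contradiction shows that $d=0$. $\square$

**5.5. *Switching autoregressions.***

PROOF OF THEOREM 3. Suppose that $\mathbf J_0$ is a function of $Z_0$. Then it is also a function of $Z_r$, since it is part of $\mathbf J_r$. Its law is nonatomic. So $\sigma(Z_0)$ and $\sigma(Z_r)$ share an event of probability $1/2$, up to null sets. This proves (i).

For (ii), condition (S1) implies (A1) and (A2). We check that $\pi$ is nonatomic. Otherwise, the atoms of maximal mass form a finite set. By stationarity, each $F_x^{-1}$ maps this set into itself, so each $F_x$ permutes it. As the $F_x$ are strict contractions, the set is a single common fixed point. Then $Z_0$ is constant, contrary to (S1).

The line $R_0$ depends only on future regimes, so it is independent of $Z_0$. If it were a function of $Z_0$, it would be constant, and hence fixed by all the $B_j$. This is excluded by (S2).

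The line $L_0$ determines $J_0$, then $L_{-1}=B_{J_0}^{-1}L_0$, and inductively $\mathbf J_0$. In case (ii), it is therefore not a function of $Z_0$. Proposition 1 and Theorem 1 complete the proof. $\square$

LEMMA 6. *In model* (3.4), *put $\mathcal I=I(\xi_0;Z_0)$. Then $I(\xi_1,\dots,\xi_k;Z_k)=k\mathcal I$ for every $k$. Moreover, $\mathcal I\le\log(1/b)$, with equality if $\pi$ is absolutely continuous.*

PROOF. The maps are bijections, so the chain rule gives

$$\frac{d(F_{\xi_k}\circ\dots\circ F_{\xi_1})_*\pi}{d\pi}(Z_k)=\prod_{t=1}^k\frac{d(F_{\xi_t})_*\pi}{d\pi}(Z_t).$$

Taking expected logarithms proves the first assertion.

Choose $k$ so large that every product $B$ of $k$ regime matrices has Euclidean norm at most 1. Since $|\det B|=b^k$,

$$h(BZ_0+\delta G)=k\log b+h(Z_0+\delta B^{-1}G)\ge k\log b+h(Z_0+\delta G).$$

Hence $I(\xi_1,\dots,\xi_k;Z_k+\delta G)\le k\log(1/b)$. Let $\delta\to0$ and use the lower semicontinuity of mutual information.

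If $\pi$ has a density $p$, then

$$\mathcal I=\log(1/b)+\mathbb E[\log p(Z_0)-\log p(Z_1)].$$

The difference in brackets is integrable, because $\xi_1$ takes finitely many values. Its two terms have the same law. Truncating both and using dominated convergence shows that its mean is zero. $\square$

PROOF OF THEOREM 4. Here $b=1/N$. Suppose first that $\mathbf J_0$ is a function of $Z_0$. The relation

$$X_{t-2}\equiv NX_t-k_{J_t}X_{t-1}\pmod 1$$

shows that $Z_k$ determines all earlier $X_t$ modulo 1. As $Z_0$ is bounded, this leaves at most $C$ possible values for $Z_0$, with $C$ independent of $k$.

Given $Z_0$ and $J_1$, distinct digits $\eta_1$ produce distinct values of $X_1$ modulo 1. By induction, $Z_0$ and $Z_k$ determine $\xi_1,\dots,\xi_k$. Lemma 6 now yields

$$kH(J_0,\eta_0)\le k\mathcal I+\log C\le k\log N+\log C .$$

Thus $H(J_0,\eta_0)\le\log N$ in case (i) of Theorem 3.

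In case (ii), $\pi$ is absolutely continuous, so $\mathcal I=\log N$. If $\xi_0$ were a function of $Z_0$, then $Z_{-1}$ would be too, and inductively so would $\mathbf J_0$. Hence $H(J_0,\eta_0)>\mathcal I=\log N$. This proves the criterion for mixing, and absolute continuity above the threshold.

Finally, absolute continuity always implies $H(J_0,\eta_0)\ge\mathcal I=\log N$. Since $\pi$ is of pure type, it is singular below the threshold. $\square$

PROOF OF PROPOSITION 2. Suppose that $\mathbf J_0$ is a function of $Z_0$. By Lemma 6,

$$\log(1/b)\ge I(\xi_0;Z_0,\mathbf J_0)=H(J_0)+I(e_0;Z_0\mid\mathbf J_0).\tag{5.15}$$

In the next calculation, all entropies and informations are conditional on $\mathbf J_0$. By data processing and stationarity,

$$\begin{aligned}
I(e_0;Z_0)&\ge h(Z_0+\delta G)-h(B_{J_0}Z_{-1}+\delta G)\\
&=\log(1/b)-\big[h(Z_{-1}+\delta B_{J_0}^{-1}G)-h(Z_{-1}+\delta G)\big].
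\end{aligned}$$

We have $\|B_j^{-1}\|^2\le2/b^2$. De Bruijn's identity and the decrease of Fisher information under convolution bound the bracket by $\delta^2b^{-2}\mathcal J(Z_{-1}+\delta G)$.

Given the regimes, $Z_{-1}$ is the sum of $V(e_{-1},e_{-2})^\top$ and an independent vector, where

$$V=\begin{pmatrix}1&a_{J_{-1}}\\0&1\end{pmatrix}.$$

Both $V$ and $V^{-1}$ have squared Frobenius norm at most 3. With $\delta^2=3\tau^2$, it follows that $\mathcal J(Z_{-1}+\delta G)\le3\mathcal J(e_0+\tau G)$. Now (5.15) gives $H(J_0)\le9\,\iota(\nu)/b^2$. This proves the first assertion.

For the second, let $p$ be the density of $e_0+\tau G$. Then

$$\tau^2\mathcal J(e_0+\tau G)=\int\frac{(\tau p')^2}{p}=\mathbb E\big(\mathbb E[G\mid e_0+\tau G]^2\big).$$

The integrand is at most $p+\tau^2p''$, whose integral is 1. By generalized dominated convergence, the expression is weakly continuous in $\nu$ for fixed $\tau$.

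If $\nu$ has a density, then $(G,e_0+\tau G)$ converges in total variation to the independent pair $(G,e_0)$ as $\tau\to0$. The expression therefore tends to zero. Letting first $k\to\infty$ and then $\tau\to0$ gives $\iota(\nu_k)\to0$. $\square$
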